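# ANONYMOUS MESSAGE BOUNDS FOR PRIVATE FEDERATED NON-CONVEX OPTIMIZATION WITH FIRST-ORDER ORACLES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shuffler lets federated non-convex optimization reach the best known trusted-server accuracy of gradient methods without a trusted server. We ask how many messages must pass through it. We prove a lower bound for interactive first-order protocols with record-level differential privacy. It applies as soon as the target accuracy beats the known shuffler-free rate by a constant factor, and it allows arbitrary message lengths and non-private local computation. We also give an algorithm that matches it up to logarithmic factors when the Hessian heterogeneity is not too small. The algorithm can need polynomially fewer anonymous messages than the recent CE-PSGM method. Both results assume enough clients and an explicit range of problem parameters. The lower bound also needs high dimension and an inverse-polynomial $\delta$.

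## 1 INTRODUCTION

Suppose that each of $M$ clients holds $n$ records, and that together they define the objective

$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\frac1n\sum_{i=1}^n f(x;z_i^m),\qquad x\in\mathbb R^d. \tag{1.1}$$

The losses are $G$-Lipschitz, $L$-smooth and possibly non-convex. The initial gap is at most $D$, and each client's Hessian is within $\tau$ of the average. An **untrusted server** must output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\alpha^2$, and all that it sees must satisfy **record-level** $(\epsilon,\delta)$-differential privacy (DP).

Two accuracies serve as benchmarks:

$$\alpha_{\rm silo}=\Big(\frac{dDLG}{Mn^2\epsilon^2}\Big)^{1/3},\qquad \alpha_{\rm tr}=\Big(\frac{dDLG}{M^2n^2\epsilon^2}\Big)^{1/3}.$$

Up to logarithms, the first is attainable when each client privatizes its own messages (Lowy et al., 2023). The second is attainable with a trusted server (Arora et al., 2023; Murata & Suzuki, 2023). It is also attainable in the **shuffled model**, where a shuffler removes the senders' identities (Lowy et al., 2023; Anonymous).

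Our starting point is the CE-PSGM method of Anonymous, which combines shuffled gradients with local updates. Its privacy theorem ties $\epsilon$ to the number of rounds, so that spending the budget takes about $(Mn\epsilon)^2$ **anonymous messages**, however small $\tau$ is. Its authors attribute this restriction to the available amplification theorems. We study how much of it is inherent. The answer is governed by

$$\mathsf S(\alpha)=\min\Big\{\frac{dD\tau G}{\alpha^3},\ \ \frac{dD\tau\sqrt M}{\alpha^2},\ \ \frac{(dDL)^2}{\alpha^4n^2\epsilon^2},\ \ \frac{(dD\tau G)^2}{\alpha^6Mn^2\epsilon^2}\Big\}. \tag{1.2}$$

**Table 1:** Total number of anonymous messages under Assumptions 2.1–2.3, without constants and logarithms. † Requires $\tau\ge L\sqrt{\alpha/G}$; Theorem 4.2 has an extra term otherwise. ‡ Requires high dimension, $\tau\ge 2L/n$ and $\delta\le(Mn)^{-3}$.

| Method (Reference) | Accuracy | Anonymous messages |
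|---|---|---|
| No shuffler (Lowy et al., 2023) | $\alpha_{\rm silo}$ | $0$ |
| CE-PSGM, MB-PSGM (Anonymous) | $\alpha_{\rm tr}$ | $(Mn\epsilon)^2$ |
| Algorithm 1† (Corollary 4.4) | any $\alpha\gtrsim\alpha_{\rm tr}$ | at most $\mathsf S(\alpha)$ |
| Any first-order protocol‡ (Theorem 4.3) | any $\alpha\le c\,\alpha_{\rm silo}$ | at least $\mathsf S(\alpha)$ |

**Related work.** The closest lower bound is that of Asi et al. (2024). They show that one-round unbiased or summation protocols for mean estimation with $N$ users need $\tilde\Omega(\min\{N\epsilon^2,d\})$ messages per user for optimal error. Their proof enumerates the messages that a user could have sent. Beimel et al. (2020) bound mutual information in one-round protocols with few messages. Our step of revealing the senders follows these works. However, one mean can be found with $\tilde O(Md)$ messages, while (1.2) can be polynomially larger.

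For non-convex losses, Arora et al. (2023) give evidence that the rate of noisy gradient methods is tight, and Lowy et al. (2023) leave tight bounds open. Menart & Nikolov (2025) charge a private optimizer for the information needed to learn each of many hidden vectors. That argument concerns convex losses and privatized oracle answers. We use the same idea with exact oracles.

Our hard function builds on the hidden chains, soft projections and smooth gates of Carmon et al. (2020) and Arjevani et al. (2023). Spreading a hidden direction weakly over many components also appears in finite-sum lower bounds (e.g., Zhou, 2026). Our information estimates use the score attack (Dwork et al., 2015; Cai et al., 2021) and the blackboard arguments of Braverman et al. (2016) and Barnes & Özgür (2021).

**Contributions.** Under the conditions of Table 1, we obtain the following.

- We prove that $\Omega(\mathsf S(\alpha)/\log M)$ anonymous messages are necessary for every $\alpha\le c\,\alpha_{\rm silo}$. Communication outside the shuffler is free.
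- We give a matching algorithm. It estimates gradient differences over all dyadic distances and uses the shuffler only for a middle band of them.
- We determine how far the message count of CE-PSGM can be improved. It is optimal up to logarithms when $\tau\asymp L$ and $M\ge G^2/\alpha^2$. Equation (4.1) gives the possible saving elsewhere.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides constants and logarithms. The map $\mathrm{clip}_b$ is projection onto the ball of radius $b$. We write

$$K=\frac{DL}{\alpha^2},\quad \Lambda=\frac G\alpha,\quad \kappa=\frac{\tau}{2L},\quad \mu=\min\{\Lambda,\sqrt M\},\quad P=dK,\quad E=Mn^2\epsilon^2 .$$

Then $P\Lambda/E=(\alpha_{\rm silo}/\alpha)^3$, and $\mathsf S(\alpha)$ is within a factor $4$ of $\min\{P\kappa\mu,\ P^2M/E,\ P^2\kappa^2\Lambda^2/E\}$.

## 2 PRELIMINARIES

**Assumption 2.1.** Every loss is twice differentiable, $G$-Lipschitz and $L$-smooth.

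**Assumption 2.2.** $F(x_0)-\inf F\le D$, and $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$ for all $m$ and $x$.

**Assumption 2.3.** $\epsilon,\delta\in(0,1]$, $\tau\le2L$, $DL\le G^2$, $\tau D\ge2C_0G\alpha$ and $M\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

Assumption 2.3 gives

$$\kappa\le1,\qquad C_0\Lambda\le\kappa K,\qquad K\le\Lambda^2,\qquad \kappa\Lambda\ge C_0. \tag{2.1}$$

**Definition 2.4 (Protocol).** Clients have memory and independent private coins, and the server's coins are public. A client accesses its losses through an oracle that returns the exact value and gradient of a chosen loss at a chosen point. In each round, each client makes adaptive oracle calls and then sends a *named* message and any number of *anonymous* messages, all of arbitrary length.

The *view* $V$ consists of the public coins, the named messages and each round's multiset of anonymous messages. Clients see the view of earlier rounds, and $\hat x$ is a function of $V$. The protocol has *size* $Q$ if it uses at most $Q$ rounds and $Q$ oracle calls, whatever the oracle answers.

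**Definition 2.5.** A protocol is *$(\epsilon,\delta)$-DP* if $\Pr[V\in O]\le e^\epsilon\Pr[V'\in O]+\delta$ for all events $O$, whenever $V,V'$ come from datasets that satisfy Assumption 2.1 and differ in one record. It *uses $S$ messages* if the expected number of anonymous messages is at most $S$ on each such dataset. It is *$\alpha$-accurate* if $\mathbb E\|\nabla F(\hat x)\|^2\le\alpha^2$ whenever Assumption 2.2 also holds.

We use two known results, the first about Rényi differential privacy (RDP).

**Lemma 2.6 (Mironov, 2017).** Adding $N(0,\varsigma^2I)$ to a statistic of $\ell_2$-sensitivity $b$ is $(a,ab^2/(2\varsigma^2))$-RDP. RDP parameters of the same order add under adaptive composition. An $(a,\rho)$-RDP mechanism is $(\rho+\log(1/\delta)/(a-1),\delta)$-DP.

**Lemma 2.7 (Ishai et al., 2006; Balle et al., 2020).** Let each client split an element of $\mathbb Z_\nu$ into $\lceil C\log(\nu M/\beta)\rceil$ uniform additive shares. For any two input vectors with the same sum, the multisets of all shares are within total variation distance $\beta$.

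## 3 METHODS

Let $\iota=C_1\log(dMnK/(\epsilon\delta))$ with $C_1$ a large constant. For a *scale* $s\ge1$, define

$$g(s)=\min\{s,\Lambda\},\qquad r(s)=\max\{1,\min\{\kappa s,\Lambda\}\},\qquad h(s)=\min\{\kappa s,\mu\}.$$

**Algorithm 1** Normalized descent with a shuffled band of scales

Set $\eta=\alpha/(4L)$. For $k=0,1,\dots,\lfloor16K\rfloor$:

1. If $k=0$, set $s=K$, $v^-=0$ and $\Delta_{m,i}=\nabla f(x_0;z_i^m)$.
2. If $k>0$, let $s$ be the largest power of two dividing $k$. Set $v^-=v_{k-s}$ and $\Delta_{m,i}=\nabla f(x_k;z_i^m)-\nabla f(x_{k-s};z_i^m)$.
3. **Named estimate.** If $\iota^7Pg(s)^2/s\le E$, client $m$ sends $\frac1n\sum_i\Delta_{m,i}+N\big(0,\frac{M\alpha^2}{d\iota^4}I\big)$ by name. Let $\hat\Delta$ be the average.
4. **Shuffled estimate.** Otherwise obtain $\hat\Delta$ from Algorithm 2.
5. Set $v_k=v^-+\hat\Delta$. If $\|v_k\|\le\alpha/2$, output $x_k$. Otherwise set $x_{k+1}=x_k-\eta v_k/\|v_k\|$.

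Output $x_0$ if the loop ends.

**Algorithm 2** Shuffled mean at scale $s$

Set $g=g(s)$, $r=r(s)$, $\lambda=\iota^5r^2$ and $b=4\alpha\sqrt{\iota/d}$. Draw a fresh public Haar orthogonal matrix $O$. For all $j\in[d]$ in parallel:

1. Client $m$ computes $w_m=\frac1n\sum_i\mathrm{clip}_g\big((O\Delta_{m,i})_j/b\big)$. The server sets $c_j=0$.
2. For $R=2^{J+1}r,\ 2^Jr,\ \dots,\ 2r$, where $J=\lceil\log_2(g/r)\rceil$:
   - Client $m$ draws $N_m\sim\mathrm{Poi}\big(\frac\lambda M\big(2+\mathrm{clip}_1(\frac{w_m-c_j}{R})\big)\big)$.
   - If $\lambda\le M$, it anonymously sends $N_m$ copies of the tag $j$. Otherwise it anonymously sends shares of $N_m$ tagged with $j$, using Lemma 2.7 with $\nu=\lceil5\lambda\rceil$ and $\beta=\delta/(170Kd\iota)$.
   - The server obtains $N=\sum_mN_m$ (modulo $\nu$ in the second case) and adds $R(N/\lambda-2)$ to $c_j$.

Return $\hat\Delta=b\,O^\top(c_1,\dots,c_d)$.

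Scale $s$ occurs about $K/s$ times, with sensitivity proportional to $g(s)$. Fine scales cost little privacy because their sensitivity is small, and coarse scales cost little because they are rare. Only the scales in between need the shuffler.

Several components have precedents. Normalized steps with gradient differences come from Fang et al. (2018), and tree-structured private differences appear in Arora et al. (2023). The counts are a Poisson version of the mechanism of Chen et al. (2022). The shrinking clipping interval follows Biswas et al. (2020).

## 4 MAIN RESULTS

**Theorem 4.1 (Privacy).** Under Assumption 2.3, if $\alpha\ge\iota^3\alpha_{\rm tr}$, then Algorithm 1 is $(\epsilon,\delta)$-DP.

**Theorem 4.2 (Utility and messages).** Under Assumption 2.3, Algorithm 1 is $\alpha$-accurate. It takes $O(K\iota)$ rounds and $O(KMn)$ oracle calls, and it uses

$$S\lesssim\mathsf S(\alpha)+\min\{P,P^2/E\}$$

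messages. If $\alpha\ge\iota^3\alpha_{\rm silo}$, it uses none.

Our main theorem is the lower bound.

**Theorem 4.3 (Lower bound).** Suppose that Assumption 2.3 holds, and that

$$\alpha\le c\,\alpha_{\rm silo},\qquad \tau\ge 2L/n,\qquad \delta\le(Mn)^{-3},\qquad d\ge C\,\frac K\mu\,\log(QMnd).$$

If an $(\epsilon,\delta)$-DP, $\alpha$-accurate protocol of size $Q$ uses $S$ messages, then

$$S\ \ge\ \frac{c\,\mathsf S(\alpha)}{\log M}.$$

The size $Q$ enters only through a logarithm in the dimension. Any polynomial number of rounds and local steps is therefore allowed at a logarithmic cost in $d$.

**Corollary 4.4.** Under the conditions of Theorem 4.3, let $Q\ge CKMn\iota$, $\alpha\ge\iota^3\alpha_{\rm tr}$ and $\tau\ge L\sqrt{\alpha/G}$. Then the optimal number of anonymous messages is $\mathsf S(\alpha)$ up to logarithmic factors, and Algorithm 1 attains it.

To compare with CE-PSGM, take $\alpha$ within logarithmic factors of $\alpha_{\rm tr}$. Up to such factors,

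$$\mathsf S(\alpha)=(Mn\epsilon)^2\cdot\min\Big\{\frac\tau L,\ \ \frac\tau L\cdot\frac{\alpha\sqrt M}{G},\ \ \frac{\alpha^2M^2}{G^2},\ \ \frac{\tau^2M}{L^2}\Big\}. \tag{4.1}$$

When $\tau\asymp L$ and $M\ge G^2/\alpha^2$, the minimum is of constant order. The restriction in Theorem 4.1 of Anonymous is then necessary for all protocols covered by Theorem 4.3. With fewer clients or smaller $\tau$, the saving can be polynomial.

Theorem 4.3 also bounds rounds. If each client sends at most $B$ anonymous messages in each of $R$ rounds, then $R\gtrsim\mathsf S(\alpha)/(MB)$. When $B=d$ and the third term of (1.2) is smallest, this reads

$$\alpha^2\gtrsim \frac{DL\sqrt d}{\sqrt{RM}\,n\epsilon}.$$

The same expression appears as a local privacy error in Theorem A.2 of Anonymous.

## 5 A NUMERICAL EXAMPLE

Take $D=L=G=\epsilon=1$, $d=n$, $M=n^{1/8}$, $\delta=(Mn)^{-3}$ and $\alpha=\iota^3\alpha_{\rm tr}=\tilde\Theta(n^{-5/12})$. For large $n$, Corollary 4.4 applies to protocols of polynomial size and every $\tau\in[\sqrt\alpha,2]$. CE-PSGM sends $\tilde\Theta(n^{9/4})$ anonymous messages, whereas the optimum is $\tilde\Theta(n^{5/3})$. The optimum has this order throughout the range of $\tau$, so here greater similarity between clients saves no messages.

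## 6 CONCLUSION AND FUTURE WORK

Under the conditions of Corollary 4.4, we determined the number of anonymous messages up to logarithms. For $\tau<L\sqrt{\alpha/G}$ the extra term in Theorem 4.2 can leave a gap. It remains open to remove the dimension condition or the oracle restriction, and to minimize rounds and messages together. Our lower bound concerns information-theoretic privacy and does not cover cryptographic protocols.

## REFERENCES

Anonymous. Efficient private federated non-convex optimization with shuffled model. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201, 2024.

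B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. *CCS*, 2020.

L. Barnes, A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. *TCC*, 2020.

S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

T. Cai, Y. Wang, L. Zhang. The cost of privacy. *Annals of Statistics*, 2021.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

W.-N. Chen, A. Özgür, P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.

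C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

C. Fang, C. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. *FOCS*, 2006.

A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.

M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

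## A APPENDIX

### A.1 PROOF OF PRIVACY GUARANTEES

Algorithm 1 uses at most $\iota$ scales, counting the initial estimate as a separate scale. Scale $s$ occurs at most $16K/s$ times. Assumption 2.1 and $\|x_k-x_{k-s}\|\le s\eta$ give

$$\|\Delta_{m,i}\|\le2\alpha\,g(s). \tag{A.1}$$

This also holds for $k=0$, since $g(K)=\Lambda$.

*Proof of Theorem 4.1.* First suppose that the server sees each total $N$ in place of the anonymous messages. Put $a=1+2\log(2/\delta)/\epsilon\in[2,\iota/\epsilon]$.

**Named estimates.** By (A.1) and Lemma 2.6, each has RDP cost at most $8ad\iota^4g^2/(Mn^2)$. The test in step 3 bounds the sum of $g^2$ over these estimates by $16E/(d\iota^6)$. Their total cost is at most $128a\epsilon^2/\iota^2$.

**Shuffled estimates.** Changing one record moves $w_m$ by at most $2g/n$, and $R\ge2r$. Given the past, $N$ is therefore Poisson on both datasets, with means $\lambda'(1+u)$ and $\lambda'$ satisfying

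$$\lambda'\ge\lambda,\qquad \lambda'|u|\le\frac{\lambda g}{Mnr}.$$

The hypothesis gives $(Mn\epsilon)^2\ge\iota^9P\Lambda\ge\iota^9\Lambda^2$, so $a|u|\le1$. By Taylor's theorem, the Rényi divergence of order $a$ is

$$\frac{\lambda'\big((1+u)^a-1-au\big)}{a-1}\le2a\lambda'u^2\le\frac{2a\iota^5g^2}{(Mn)^2}.$$

An estimate uses at most $d\iota$ totals. Over all estimates,

$$\sum g^2\le\Lambda^2+16K\sum_{s\text{ dyadic}}\min\{s,\Lambda^2/s\}\le65K\Lambda .$$

The total cost is thus at most $130a\iota^6P\Lambda/(Mn)^2\le130a\epsilon^2/\iota^2$.

**The whole view.** The two costs sum to at most $\epsilon/2$, which gives $(\epsilon,\delta/2)$-DP. There are at most $17Kd\iota$ totals. By Lemma 2.7, the real view can be simulated from them and the rest of the view within total variation $\delta/10$. Finally, $\delta/2+(1+e^\epsilon)\delta/10\le\delta$. □

### A.2 PROOF OF UTILITY GUARANTEES

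*Proof of Theorem 4.2.* Let $\Delta_m$ be the mean of $\Delta_{m,i}$ over $i$, and let $\Delta$ be the overall mean. For $k>0$,

$$\|\Delta_m-\Delta\|\le\min\{\tau s\eta,4G\}\le4\alpha r(s).$$

The bound $4\alpha r(s)$ also holds for $k=0$, since $r(K)=\Lambda$ by (2.1).

Given the past, each of the following fails with probability at most $2e^{-\iota/8}$:

- a given coordinate of the averaged Gaussian noise is within $\sqrt\iota$ standard deviations of zero;
- $|(Ow)_j|\le\|w\|\sqrt{\iota/d}$, for a given $j$ and a given $w\in\{\Delta_{m,i},\Delta_m-\Delta\}$;
- a given total $N$, whose mean is at most $3\lambda$, is within $\sqrt{\iota\lambda}$ of its mean.

By a union bound, all of them hold with probability at least $1-1/(4\Lambda^2)$. We work on this event.

**Estimation error.** A named estimate has error at most $\alpha\iota^{-3/2}$. In Algorithm 2, no record is clipped and no total wraps around. Also $|w_m-\bar w|\le r$, where $\bar w=(O\Delta)_j/b$.

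We claim that $|c_j-\bar w|\le R/2$ before each update. This holds initially because $R\ge2g$. If it holds, then $|w_m-c_j|\le R/2+r\le R$, so $\mathrm{clip}_1$ is inactive. The new error is then at most $R\sqrt{\iota/\lambda}\le R/4$, which proves the claim. After the last update,

$$\|\hat\Delta-\Delta\|\le b\sqrt d\cdot2r\sqrt{\iota/\lambda}=8\alpha\iota^{-3/2}.$$

Each $v_k$ is a sum of at most $\iota$ estimates whose targets telescope to $\nabla F(x_k)$. Hence $\|v_k-\nabla F(x_k)\|\le\alpha/8$.

**Descent.** If $\|v_k\|>\alpha/2$, smoothness gives

$$F(x_{k+1})\le F(x_k)-\tfrac38\eta\alpha+\tfrac12L\eta^2=F(x_k)-\frac{\alpha^2}{16L}.$$

This happens at most $16K$ times. The algorithm therefore stops inside the loop, with $\|\nabla F\|\le5\alpha/8$. The failure event adds at most $G^2/(4\Lambda^2)=\alpha^2/4$ to the expected squared norm, so the algorithm is $\alpha$-accurate.

**Messages.** On any dataset, a shuffled estimate uses $\lesssim d\min\{\lambda,M\}\lesssim d(1+h(s)^2)$ messages in expectation. Scale $s$ thus uses $\lesssim P(1+h(s)^2)/s$. It is shuffled only if

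$$\frac{E}{\iota^7P}<s<\frac{\iota^7P\Lambda^2}{E}.$$

On this interval $P/s\lesssim\min\{P,P^2/E\}$, and

$$\frac{Ph(s)^2}{s}\le\min\Big\{P\kappa\mu,\ \frac{PM}{s},\ P\kappa^2s\Big\}\lesssim\mathsf S(\alpha).$$

The interval is empty if $\alpha\ge\iota^3\alpha_{\rm silo}$. The counts of rounds and oracle calls are immediate. □

*Proof of Corollary 4.4.* It suffices to show $\min\{P,P^2/E\}\le C\,\mathsf S(\alpha)$. Since $\kappa\Lambda\ge1$, only the term $P\kappa\sqrt M$ needs checking. From $\kappa\ge\frac12\Lambda^{-1/2}$ and $P\Lambda\le ME$ we get

$$P\kappa\sqrt M\ge\tfrac12P\sqrt{P/E}\ge\tfrac12\min\{P,P^2/E\}.\qquad\square$$

### A.3 PROOF OF THE LOWER BOUND

The hard function has two blocks of variables. The block $x$ must advance along $T$ hidden directions. Each direction is revealed only when the block $y$ points toward a hidden *key*, of which each client holds a noisy copy. All keys share the block $y$, so each has about $d/2$ coordinates. We show that finding them takes more information than privacy and $S$ hidden sender identities can supply.

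**The hard function.** Let $p=\lfloor d/2\rfloor$ and $x,y\in\mathbb R^p$. We ignore any spare coordinate and start at the origin. Fix the following smooth functions.

- $\varphi:[0,\infty)\to[0,2]$ is the identity on $[0,1]$, is constant on $[2,\infty)$, and has $0\le\varphi'\le1$.
- $\omega:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
- $\chi$ is nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.
- $\Xi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1/5]$ and $1$ on $[1/4,\infty)$.
- $\Gamma$ is convex, with $\Gamma=0$ on $(-\infty,c_0]$ and $\Gamma'=4$ on $[2c_0,\infty)$. Here $c_0=A^2/8$, and $A$ is a small absolute constant fixed in Lemma A.2.

Put $\Psi(y)=\int_0^{\|y\|}\varphi$ and $\rho=\nabla\Psi$. The map $\rho$ is the identity on the unit ball, and $1\le\|\rho\|\le2$ outside it. It is $1$-Lipschitz, and its second derivative has norm at most $C$.

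Let $u_1,\dots,u_T$ be orthonormal, and let the keys $q_1,\dots,q_T$ be unit vectors. Set $\varrho=5\sqrt T$. For $z=(z_1,\dots,z_T)\in(\mathbb R^p)^T$, define

$$a_t=\langle\varrho\,\rho(x/\varrho),u_t\rangle,\qquad b_t=\sum_{i\le t}\omega(a_i)^2,\qquad \theta_t=\chi(b_{t-1})-\chi(b_t),$$

$$B_t=\tfrac12\langle\rho(y),z_t\rangle+A\,\Xi(\langle\rho(y),q_t\rangle)\sin a_t,$$

$$\tilde f(x,y;z)=\underbrace{\varrho^2\Psi(x/\varrho)-\sum_t\Gamma(a_t)}_{H(x)}+A\Big(\Psi(y)-\sum_t\theta_tB_t\Big).$$

This function is affine in $z$. The gates satisfy $\theta_t\ge0$ and $\sum_t\theta_t\le1$. Write $|z|=\max_t\|z_t\|$.

**Lemma A.1.** If $|z|\le\zeta$ and $\zeta\ge1$, then

$$\|\nabla\tilde f\|\le C(\sqrt T+\zeta),\qquad \|\nabla^2\tilde f\|\le C\zeta,\qquad \tilde f(0)-\inf\tilde f\le C(T+\zeta).$$

Moreover, $\|\nabla^2\tilde f(\cdot;z)-\nabla^2\tilde f(\cdot;z')\|\le C|z-z'|$ for all $z,z'$.

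*Proof.* Use dots for derivatives along a line of unit speed. Orthonormality gives $\sum\dot a_t^2\le1$ and $\sum|\ddot a_t|\le C\sqrt T/\varrho\le C$. Hence $|\dot H|\le C\sqrt T$ and $|\ddot H|\le C$.

Fix a point. Let $t^*$ be the first index with $b_{t^*}\ge1$, or $T$ if there is none. For $t>t^*$, the gate $\theta_t$ and its derivatives vanish at this point. The increments $e_t=\omega(a_t)^2$ satisfy

$$\sum_{t\le t^*}e_t\le2,\qquad |\dot e_t|\le C\sqrt{e_t}\,|\dot a_t|,\qquad |\ddot e_t|\le C(\dot a_t^2+|\ddot a_t|).$$

By Cauchy–Schwarz, the sequence $(b_t,\dot b_t,\ddot b_t)_{0\le t\le t^*}$ has total variation at most $C$. It starts at zero, so it stays in a bounded set. On that set, the first two derivatives of $\chi(b_t)$ are Lipschitz functions of this triple. Therefore

$$\sum_t\big(|\theta_t|+|\dot\theta_t|+|\ddot\theta_t|\big)\le C, \tag{A.2}$$

with $C$ independent of $A$. Each of $|B_t|,|\dot B_t|,|\ddot B_t|$ is at most $C\zeta$, which proves the derivative bounds. The same argument applied to $\frac12\langle\rho(y),z_t-z'_t\rangle$ proves the last claim. For the gap, use $\tilde f(0)=0$, $\Psi\ge0$ and $\sum\Gamma(a_t)\le4\sum|a_t|\le8\varrho\sqrt T$. □

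**Lemma A.2.** Let $A$ be a sufficiently small absolute constant, and let $\|z_t-q_t\|\le1/10$ for all $t$. If $\|\nabla\tilde f(x,y;z)\|<A^2/4$, then $a_T>3$.

*Proof.* By (A.2), $\|\nabla H(x)\|\le A^2/4+CA<1$. If $\|x\|\ge\varrho$, then $\|\nabla H\|\ge\varrho-4\sqrt T\ge1$. So $\|x\|<\varrho$, and $\langle\nabla H,u_i\rangle=a_i-\Gamma'(a_i)$. This has absolute value at least $1$ on $(-\infty,-1]\cup[2c_0,3]$. Hence each $a_i$ lies in $(-1,2c_0)\cup(3,\infty)$.

Suppose that $a_T\le3$, and let $t$ be the first index with $a_t<2c_0$. Near $x$ we have $\theta_t=1$, and all other gates vanish. Thus

$$\nabla_y\tilde f=A\big(\rho(y)-\nabla\rho(y)\,e\big),\qquad e=\tfrac12z_t+A\,\Xi'(\langle\rho(y),q_t\rangle)\sin(a_t)\,q_t .$$

For small $A$ we have $\|e-q_t/2\|\le1/10$ and $\|\nabla_y\tilde f\|<A/10$. This rules out $\|y\|\ge1$, where the norm is at least $0.4A$. So $\|y-e\|<1/10$, which gives $\langle y,q_t\rangle>1/4$ and $\Xi=1$. Then

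$$\langle\nabla_x\tilde f,u_t\rangle=a_t-\Gamma'(a_t)-A^2\cos a_t\le2c_0-A^2/2=-A^2/4,$$

a contradiction. □

Let $\tilde f^{(t)}$ be $\tilde f$ with $u_i$ and $q_i$ replaced by $0$ for all $i\ge t$. In particular $\tilde f^{(T+1)}=\tilde f$.

**Lemma A.3.** If $a_i<c_0$ for all $i\ge t$, then $\tilde f=\tilde f^{(t+1)}$ near $(x,y)$. If also $\langle\rho(y),q_t\rangle<1/5$, then $\tilde f=\tilde f^{(t)}$ near $(x,y)$.

*Proof.* Near the point, all three functions have $\omega(a_t)=1$ and $\Gamma(a_i)=0$ for $i\ge t$. Their gates therefore agree up to index $t$ and vanish afterwards. The only remaining dependence on $(u_t,q_t)$ is the second term of $B_t$, which vanishes under the extra condition. □

The next lemma bounds what a private view reveals about noise shared by $k$ records.

**Lemma A.4.** Let $Z_m$ and $Y_{m,j}$, for $m\in[M]$ and $j\in[k]$, be independent standard Gaussians in $\mathbb R^w$. Let $V$ be an $(\epsilon,\delta)$-DP function of the $Mk$ records $Z_m+Y_{m,j}$, where $\epsilon\le1$ and $\delta\le M^{-2}k^{-3}$. Then $I(Z;V)\le2Mk^2\epsilon^2+5w$.

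*Proof.* The law of $Z$ given $V$ is a mixture of Gaussians. By Bayes' rule, the $Z_m$-gradient of its log-density relative to the prior is $U_m(V,Z)=\mathbb E[\sum_jY_{m,j}\mid V,Z]$. The Gaussian log-Sobolev inequality gives

$$I(Z;V)\le\tfrac12\sum_mJ_m,\qquad J_m=\mathbb E\|U_m\|^2=\sum_j\mathbb E\langle Y_{m,j},U_m\rangle .$$

Fix $m,j$, and let $V'$ be the output after resampling $Y_{m,j}$. The variables $X=\langle Y_{m,j},U_m(V,Z)\rangle$ and $X'=\langle Y_{m,j},U_m(V',Z)\rangle$ are $(\epsilon,\delta)$-indistinguishable. The second is symmetric, with $\mathbb EX'^2=J_m$. Cauchy–Schwarz and Jensen's inequality give $\mathbb EX^2\le3kw^2$.

Truncate at $\pm B$ and integrate the tail inequalities. This yields

$$\mathbb EX\le(e^\epsilon-1)\,\mathbb E|X'|+2\delta B+\mathbb EX^2/B .$$

With $B=w\sqrt{k/\delta}$, summing over $j$ gives $J_m\le2k\epsilon\sqrt{J_m}+5k^{3/2}w\sqrt\delta$. Hence $J_m\le4k^2\epsilon^2+10w/M$. □

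*Proof of Theorem 4.3.* After $A$, we fix a small constant $c_1$, and then large constants $C_2$ and $C_0$.

**Step 1: the scale.** The hypothesis on $\alpha$ gives $P\Lambda\ge C_2E$. So the interval

$$\Big[\frac{C_2E}{P},\ \frac{P\Lambda^2}{C_2E}\Big]$$

contains $\Lambda$. Let $s$ be its point nearest to $\mu/\kappa$, and write $g=g(s)$ and $h=h(s)$. According to whether $s$ is $\mu/\kappa$, the left end or the right end, $Ph^2/s$ equals $P\kappa\mu$, $P^2\mu^2/(C_2E)$ or $P^2\kappa^2\Lambda^2/(C_2E)$. Since $\mu^2\ge\min\{M,\kappa^2\Lambda^2\}$,

$$\frac{Pg^2}{s}\ge C_2E,\qquad \frac{Ph^2}{s}\ge\frac{\mathsf S(\alpha)}{4C_2}. \tag{A.3}$$

The point $s$ lies between $\mu/\kappa$ and $\Lambda$. By (2.1), $\mu\le s\le K/C_0$ and $\sqrt{C_0}\le h\le g$. Set

$$T=\lfloor c_1K/s\rfloor,\qquad \sigma=c_1h,\qquad k=\lceil nh/g\rceil\le n,\qquad \ell=s\alpha/L .$$

Both $T$ and $\sigma$ exceed any desired constant once $C_0$ is large.

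**Step 2: the instance.** Draw $u_1,\dots,u_T$ as a uniform orthonormal frame. Independently draw standard Gaussians $\gamma_t,Z_{m,t},Y_{m,j,t}\in\mathbb R^p$. Put $q_t=\gamma_t/\|\gamma_t\|$ and $\Theta=(u,\gamma)$.

Record $j$ of client $m$ has loss $v\mapsto(9\alpha\ell/A^2)\,\tilde f(v/\ell;z^{m,j})$. Here $z^{m,j}=0$ for $j>k$, and

$$z^{m,j}_t=\frac nk\,\mathrm{clip}_{3\sigma}\Big(\frac{\gamma_t+\sigma Z_{m,t}+\sigma Y_{m,j,t}}{\sqrt p}\Big)\qquad\text{for } j\le k .$$

Always $|z^{m,j}|\le3c_1g$, and each client's mean has $|\cdot|$ at most $3\sigma$. For small $c_1$, Lemma A.1 and $K\le\Lambda^2$ bound

- the Lipschitz constant by $C\alpha(\sqrt T+c_1g)\le G$;
- the smoothness constant by $Cc_1Lg/s\le L$;
- the heterogeneity by $Cc_1Lh/s\le\tau$.

Call the instance *good* if no clipping occurs and, for all $t$,

$$\big|\,\|\gamma_t\|/\sqrt p-1\big|\le\tfrac1{20},\qquad \|\bar z_t-\gamma_t/\sqrt p\|\le\tfrac1{20},$$

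where $\bar z$ is the mean over all records. Since $1\le\sigma\le c_1\sqrt M$, Gaussian concentration shows that this fails with probability at most $CMnTe^{-cp}$. A good instance has $\|\bar z_t-q_t\|\le1/10$ and gap at most $C\alpha\ell T\le D$.

From now on, query points are divided by $\ell$.

**Step 3: alarms.** Order the queries by round, then by client, then by local time. Treat the output as a last query, made by client 1 in an extra round.

For the analysis only, keep a counter that starts at $1$. When the counter is $t\le T$, a query $(x,y)$ *rings* with probability

$$\frac{1}{1+\exp\big(-\xi(\langle\rho(y),\gamma_t\rangle-\sqrt p/10)\big)},\qquad \xi=\frac{\sqrt p}{2000}.$$

Each client uses fresh coins for each query and counter value. A ring increases the counter by one. Let $\hat y_t$ be $\rho(y)$ at the $t$-th ring, or $0$ if there is no such ring. The soft threshold plays the same role as in the sparse vector technique.

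Alarms do not affect the *real* execution. In the *ideal* execution, which uses the same randomness, each query is answered with $\tilde f^{(t)}$ in place of $\tilde f$, where $t$ is the counter after that query.

Let $\mathcal B$ be the event that the instance is not good, or that some ideal query made at a counter $t\le T$ does one of the following:

1. it has $a_i\ge c_0$ for some $i\ge t$;
2. it has $\langle\rho(y),q_t\rangle\ge1/5$ and does not ring;
3. it has $\langle\rho(y),\gamma_t\rangle\le\sqrt p/20$ and rings.

Ideal queries at counter $t$ depend on $u$ only through $u_1,\dots,u_{t-1}$. Given these, each later $u_i$ is uniform on the unit sphere of a space of dimension at least $p/2$. Since $\|\varrho\rho(x/\varrho)\|\le10\sqrt T$, event 1 has total probability at most $(Q+1)T^2e^{-cp/T}$. On a good instance, events 2 and 3 have probability at most $e^{-cp}$ per query. As $T\le K/\mu$, the dimension condition gives

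$$\Pr[\mathcal B]\le10^{-8}/M .$$

Outside $\mathcal B$, Lemma A.3 and induction show that the two executions coincide.

On a good instance, Markov's inequality gives $\|\nabla F(\hat x)\|\le2\alpha$ with probability at least $3/4$. By Lemma A.2, the output then has $a_T>3$. Outside $\mathcal B$, this forces all $T$ alarms to have rung. Also $\langle\gamma_t,\hat y_t\rangle\ge0$ outside $\mathcal B$. In the real execution, therefore,

$$\mathbb E\langle\gamma_t,\hat y_t\rangle\ge\frac12\cdot\frac{\sqrt p}{20}-2\sqrt{p\Pr[\mathcal B]}\ge\frac{\sqrt p}{50}. \tag{A.4}$$

**Step 4: a ringing query is correlated with the clients' noise.** Fix $t$ and work in the ideal execution. Condition on the vectors $X_m=\gamma_t+\sigma Z_{m,t}$. Condition also on all other randomness, except $\gamma_t$, the $Z_{m,t}$ and the alarm coins for counter $t$.

The queries that would be made at counter $t$ if none rang are now fixed. Call their values of $\rho(y)$ $y_1,y_2,\dots$, and their ring probabilities $\pi_1,\pi_2,\dots$. The conditional mean of $\hat y_t$ given $\gamma_t$ is

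$$\Phi(\gamma_t)=\sum_j\Pi_jy_j,\qquad \Pi_j=\pi_j\prod_{i<j}(1-\pi_i).$$

Since $\|y_j\|\le2$, we have $\|\nabla\Pi_j\|\le2\xi\,\Pi_j(1+\sum_{i<j}\pi_i)$. Moreover,

$$\sum_j\Pi_j\sum_{i<j}\pi_i=\sum_i\pi_i\sum_{j>i}\Pi_j\le\sum_i\Pi_i\le1 .$$

Hence $\operatorname{div}\Phi\le8\xi=\sqrt p/250$.

The conditional law of $\gamma_t$ is Gaussian, and its negative log-density has gradient

$$\gamma_t-\sigma^{-2}\sum_m(X_m-\gamma_t)=\gamma_t-\sigma^{-1}\sum_mZ_{m,t}.$$

Integration by parts gives

$$\mathbb E\Big\langle\gamma_t-\sigma^{-1}\sum_mZ_{m,t},\ \hat y_t\Big\rangle=\mathbb E\operatorname{div}\Phi\le\frac{\sqrt p}{250}.$$

Passing to the real execution changes the left side by at most $4\sqrt{\Pr[\mathcal B]\,p(1+M)}\le\sqrt p/1000$. With (A.4), we obtain for the real execution

$$\mathbb E\Big\langle\sum_mZ_{m,t},\ \hat y_t\Big\rangle\ge\frac{\sigma\sqrt p}{100}. \tag{A.5}$$

**Step 5: revealing the senders.** Work in the real execution. Round each coordinate of $\hat y_t$, randomly and without bias, to a neighboring multiple of $p^{-1/2}$. The result $\tilde y_t$ has norm at most $3$. By a volume bound, it takes at most $e^{3p}$ values.

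Form a transcript $W$ that contains the public coins and in which, round by round, the clients post in turn. A client posts its named message, its own multiset of anonymous messages, and the vectors $\tilde y_t$ for its own rings.

Each post is a function of $\Theta$, the earlier posts and the poster's private variables. By induction over the posts, the clients' private variables are independent given $(W,\Theta)$. So the vectors $\hat Z_{m,t}=\mathbb E[Z_{m,t}\mid W,\Theta]$ satisfy, for $m\ne m'$,

$$\mathbb E\langle\hat Z_{m,t},\hat Z_{m',t}\rangle=\mathbb E\langle Z_{m,t},Z_{m',t}\rangle=0 .$$

Replace $\hat y_t$ by $\tilde y_t$ in (A.5), condition on $(W,\Theta)$, and sum over $t$. Cauchy–Schwarz gives

$$\frac{T\sigma\sqrt p}{100}\le3\sqrt T\Big(\sum_{m,t}\mathbb E\|\hat Z_{m,t}\|^2\Big)^{1/2}\le3\sqrt{2T\,I(Z;W\mid\Theta)}. \tag{A.6}$$

The last step uses that a law with mean $v$ has relative entropy at least $\|v\|^2/2$ from the standard Gaussian.

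The view $V$ is a function of $W$. Given $V$, the transcript $W$ is determined by the sender of each anonymous message and by the round, client and rounded vector of each ring. The number of anonymous messages is a function of $V$, so

$$I(Z;W\mid V,\Theta)\le S\log M+T\log\big(1+(Q+1)Me^{3p}\big)\le S\log M+4Tp .$$

For fixed $\Theta$, each record $j\le k$ is a function of $Z_m+Y_{m,j}\in\mathbb R^{Tp}$, and it always satisfies Assumption 2.1. Lemma A.4 gives $I(Z;V\mid\Theta)\le2Mk^2\epsilon^2+5Tp$. With (A.6),

$$\frac{\sigma^2Tp}{180000}\le S\log M+2Mk^2\epsilon^2+9Tp. \tag{A.7}$$

**Step 6: conclusion.** For large $C_0$, the term $9Tp$ is at most half the left side. That half is at least $c_2Ph^2/s$, where $c_2>0$ depends only on $c_1$. It remains to bound $Mk^2\epsilon^2$.

- If $nh\ge g$, then $k\le2nh/g$. By (A.3), $Mk^2\epsilon^2\le4Eh^2/g^2\le4Ph^2/(C_2s)$.
- If $nh<g$, then $k=1$. Since $n\kappa\ge1$, this case forces $h=\sqrt M$. So $Mk^2\epsilon^2\le h^2\le Ph^2/(C_0s)$.

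For large $C_0$ and $C_2$, (A.7) and (A.3) now give

$$S\log M\ \ge\ \frac{c_2}{2}\cdot\frac{Ph^2}{s}\ \ge\ c\,\mathsf S(\alpha).\qquad\square$$
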